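# A Short Contraction Proof for Rescaled Hyperbolic Functions Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Song and Yin introduced rescaled softmax regression as a model of the attention unit. They analyzed a regularized version by computing its Hessian, bounding it from below, proving that it is Lipschitz, and invoking a convergence theorem for approximate Newton methods.

We replace this analysis by one estimate on the gradient and one contraction inequality. The argument treats $\exp$, $\cosh$ and $\sinh$ together, and its only tool beyond linear algebra is a standard subspace embedding. The algorithm sketches once and needs no good initial point.

The original statement needs two corrections, and both concern only initial points exponentially close to the optimum. Outside that range we prove the theorem with its printed hypotheses and bounds. Inside it the printed theorem is false. There we prove it under the weight condition that the original proof invokes, with one additive logarithmic term in the number of steps. The original algorithm needs this term as well.

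## 1 Introduction

An attention layer in a large language model exponentiates a vector of scores and divides it by its sum. Fitting one such vector to a target gives softmax regression [DLS23]. Gao, Song and Yin [GSY23] moved the normalizing sum to the side of the target and added a regularizer.

**Definition 1.1** (Regularized rescaled regression [GSY23])**.** Let $A\in\mathbb R^{n\times d}$, $b,w\in\mathbb R^n$ and $W=\operatorname{diag}(w)$. Let $\phi\in\{\exp,\cosh,\sinh\}$ act entrywise. The task is to minimize
$$L(x):=0.5\,\|\phi(Ax)-\langle\phi(Ax),\mathbf 1_n\rangle\, b\|_2^2+0.5\,\|WAx\|_2^2 .$$

Their main theorem solves this problem in input-sparsity time per iteration. Most of its proof, which spans three appendices, is about the Hessian of $L$. This raises a question:

> *Can the theorem be proved without computing the Hessian?*

We show that it can, once the statement is corrected where it is false.

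**Our contributions.**

- We prove convergence from three short lemmas (Lemmas 5.1, 5.2 and 6.1). No lemma of [GSY23] and no theory of Newton's method is used.
- We show that the origin is always a valid starting point, and that the $d^\omega$ cost is paid only once.
- We give a counterexample for each correction that we make to the statement.

### 1.1 Our Results

Let $x^*$ be the optimum, let $x_0$ be the initial point, and put $r_0:=\|x_0-x^*\|_2$. For a parameter $l>0$ and $M=\exp(O(R^2+\log n))$, Theorem F.1 of [GSY23] assumes
$$R\ge4,\qquad \|A\|,\|b\|_2,\|x^*\|_2\le R,\qquad w_i^2\ge100+\frac{l}{\sigma_{\min}(A)^2},\qquad Mr_0\le0.1\,l. \tag{H}$$
Its proof, however, calls Lemma C.4 of that paper, which requires
$$w_i^2\ge 10R_0^4+\frac{l}{\sigma_{\min}(A)^2}\qquad\text{for all } i. \tag{W}$$
Here $R_0$ bounds the norms of the vectors in the loss. We need (W) only with $R_0$ evaluated at $x^*$ (Definition 3.2).

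**Theorem 1.2** (Main result, informal version of Theorem A.1)**.** *Let $\epsilon,\delta\in(0,0.1)$ and $r_0>\epsilon$. With probability at least $1-\delta$, Algorithm 1 returns $\tilde x$ with $\|\tilde x-x^*\|_2\le\epsilon$ within $T=\lceil\log(r_0/\epsilon)\rceil$ iterations, each of cost*
$$O\big((\operatorname{nnz}(A)+d^\omega)\operatorname{poly}(\log(n/\delta))\big),$$
*in each of the following settings.*

- **Part 1.** *Condition (W) holds and $x_0$ is arbitrary. In this case there is an additional one-time cost $O((\operatorname{nnz}(A)+d^2)\log K)$. The number $K$ is at most the condition number of $WA$, and $K\le\epsilon^{-3/2}$ if $Mr_0\le0.1\,l$.*
- **Part 2.** *The printed hypotheses (H) hold and $r_0\ge\tau$. In this case there is no additional cost. Here $\tau=e^{-5R^2}$ for the value $M=n^4e^{20R^2}$ used in [GSY23]. A larger constant in $M$ gives $\tau=\exp(-C(R^2+\log n))$ for any fixed $C$.*

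If $r_0\le\epsilon$, the algorithm returns $x_0$. So Part 2 is the printed theorem on every input outside the range $\epsilon<r_0<\tau$.

We do not prove the printed theorem in that range, because it is false there (Proposition B.1). Part 1 is the corrected statement. Its additional cost fits in the budget of one iteration whenever $K\le\exp(\operatorname{poly}\log n)$. With the initial condition of (H), it also gives the total time $\tilde O((\operatorname{nnz}(A)+d^\omega)\log(1/\epsilon))$ announced in Section 4 of [GSY23], whatever the condition number.

The algorithm of [GSY23] can itself need $\Omega(\log K)$ extra iterations under (W) (Proposition B.2). We do not know whether some other algorithm can avoid them.

**Roadmap.** Section 2 reviews earlier work, Section 3 fixes notation, and Section 4 explains the idea. Section 5 estimates the gradient, Section 6 proves the contraction, and Section 7 concludes. Appendix A derives the formal theorem, and Appendix B contains the counterexamples.

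## 2 Related Work

**Regression problems from attention.** Li, Song and Zhou [LSZ23] studied regularized $\exp$, $\cosh$ and $\sinh$ regression by an approximate Newton method. The same scheme underlies [DLS23] and [GSY23]. The last is the closest work to ours, and we know of no other proof of its theorem. The problem, the gradient formula, the quantity $R_0$ and condition (W) come from there. So does the observation that the regularizer dominates the Hessian.

**Sketching and preconditioning.** Building a preconditioner from one sketch is due to Rokhlin and Tygert [RT08]. Sparse embeddings [CW13, NN13] make this possible in input-sparsity time. Our update has the form of the iterative Hessian sketch [PW16] with a fixed sketch, as in [WX18]. We sketch only the regularizer.

**Approximate Newton methods.** Measuring error in the norm of the preconditioner is standard. Marteau-Ferey, Bach and Rudi [MBR19] analyze approximate Newton steps in a Hessian norm, and note that one sketch can serve a whole neighborhood. Euclidean rates for such methods are known to involve the condition number [XYR+16]. Our convergence argument is the classical contraction principle. What we add is a direct verification of it for this loss, on a ball that contains the origin.

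## 3 Preliminaries

**Notation.** The symbol $\circ$ is the entrywise product. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and logarithms are natural. The matrix $A$ has full column rank, as both (H) and (W) require.

We count exact real operations, including $\exp$ and square roots, and multiply $d\times d$ matrices in time $O(d^\omega)$. Reading $b$ takes time $n$, so $\operatorname{nnz}(A)$ stands for the larger of $n$ and the number of nonzero entries of $A$.

### 3.1 General Functions: Definitions

**Definition 3.1.** For $p,q\in\mathbb R^n$, let $\Gamma(p,q):=p\circ q-\langle b,q\rangle\,p$. This map is bilinear. Put
$$u(x):=\phi(Ax),\qquad v(x):=\phi'(Ax),\qquad c(x):=u(x)-\langle u(x),\mathbf 1_n\rangle\, b,\qquad f(x):=\Gamma(v(x),c(x)).$$

**Definition 3.2.** Write $u^*,v^*,c^*$ for the values of $u,v,c$ at $x^*$. Put
$$R_0:=\max\{\|u^*\|_2,\|v^*\|_2,\|c^*\|_2,\|b\|_2,1\},\qquad w_{\min}:=\min_i|w_i|,$$
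$$H:=A^\top W^2A,\qquad \|x\|_H:=\|WAx\|_2 .$$

The matrix $H$ does not depend on $x$. If $a_j$ is the $j$-th column of $A$, then $\partial c/\partial x_j=v\circ a_j-\langle v,a_j\rangle b$. The inner product of this vector with $c$ is $\langle a_j,f\rangle$. Hence
$$g(x):=\nabla L(x)=Hx+A^\top f(x). \tag{1}$$

### 3.2 Basic Tools

**Fact 3.3.** *For all $x\in\mathbb R^d$ and $p,q\in\mathbb R^n$:*

- **Part 1.** $\|\Gamma(p,q)\|_2\le2R_0\|p\|_2\|q\|_2$.
- **Part 2.** $\|Ax\|_2\le\|x\|_H/w_{\min}$.
- **Part 3.** $\|H^{-1}A^\top p\|_H\le\|p\|_2/w_{\min}$.

*Proof.* Part 1 follows from Cauchy–Schwarz and $1+\|b\|_2\le2R_0$. Part 2 is immediate. For Part 3, the vector $y=H^{-1}A^\top p$ satisfies $\|y\|_H^2=\langle Ay,p\rangle\le\|y\|_H\|p\|_2/w_{\min}$. ∎

The next result takes the place of the subsampling lemma cited in [GSY23].

**Lemma 3.4** (Sparse subspace embedding [NN13, Theorem 9])**.** *There are $s=O(\log^3(d/\delta))$ and $m=O(d\log^8(d/\delta))$ with the following property. Let each column of $S\in\mathbb R^{m\times n}$ independently have $s$ nonzero entries $\pm1/\sqrt s$, with random positions and signs. Fix $U\in\mathbb R^{n\times d}$ with orthonormal columns. Then, with probability at least $1-\delta$, all singular values of $SU$ lie in $[0.98,1.02]$.*

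Take $U$ to be an orthonormal basis of the column space of $WA$. With probability at least $1-\delta$, the matrix $N:=((SWA)^\top SWA)^{-1}$ then exists and satisfies
$$0.95\,H^{-1}\preceq N\preceq1.05\,H^{-1}. \tag{2}$$
Forming $SWA$ costs $O(s\operatorname{nnz}(A)+md)$, and its Gram matrix is a sum of $\lceil m/d\rceil$ square matrix products. So $N$ is computed in time $O((\operatorname{nnz}(A)+d^\omega)\operatorname{poly}(\log(n/\delta)))$.

## 4 Technique Overview

**A fixed point.** By (1), the optimum is a fixed point of $x\mapsto-H^{-1}A^\top f(x)$. Near $x^*$, the change in $f$ is at most $8R_0^4$ times the change in $Ax$. The matrix $H^{-1}$ gains a factor $w_{\min}^2\ge10R_0^4$. So the map shrinks the $H$-distance to $x^*$ by a factor $0.8$, which leaves room to replace $H^{-1}$ by $N$.

**The starting point.** The same fixed-point equation shows that $x^*$ is small. It is small enough that the region of contraction contains the origin.

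**The choice of norm.** A spectral approximation such as (2) controls errors in the $H$-norm. We stay in that norm and convert to the Euclidean norm once, at the end. This conversion produces the term $\log K$.

## 5 Properties of Gradient

### 5.1 The Nonlinear Term Varies Slowly

**Lemma 5.1.** *If $t:=\|A(x-x^*)\|_2\le0.2$, then $\|f(x)-f(x^*)\|_2\le8R_0^4\,t$.*

*Proof.* Let $h=A(x-x^*)$, and expand $u(x)$ and $v(x)$ entrywise in Taylor series about $Ax^*$. Since $\phi''=\phi$, the $j$-th term is $u^*\circ h^{j}/j!$ or $v^*\circ h^{j}/j!$, where $h^j$ is the entrywise power. By Cauchy–Schwarz and $\|h^j\|_2\le t^j$, this term has $\ell_1$ norm at most $R_0t^j/j!$. Therefore
$$\|u(x)-u^*\|_1,\ \|v(x)-v^*\|_1\ \le\ R_0(e^t-1)\ \le\ 1.11R_0t\ =:\ \Delta .$$
It follows that $\|v(x)\|_2\le1.25R_0$ and $\|c(x)-c^*\|_2\le(1+\|b\|_2)\Delta\le2R_0\Delta$. Thus
$$\begin{aligned}
\|f(x)-f(x^*)\|_2&=\|\Gamma(v(x)-v^*,c^*)+\Gamma(v(x),c(x)-c^*)\|_2\\
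&\le2R_0\,(\Delta\cdot R_0+1.25R_0\cdot2R_0\Delta)\\
&\le7R_0^3\Delta\ \le\ 8R_0^4\,t,
\end{aligned}$$
where the first step is bilinearity, the second is Part 1 of Fact 3.3, and the third uses $R_0\ge1$. ∎

### 5.2 The Optimum Is Near the Origin

**Lemma 5.2.** *If $g(x^*)=0$ and $w_{\min}^2\ge10R_0^4$, then $\|x^*\|_H\le\min\{0.2\,w_{\min},\sqrt n\}$.*

*Proof.* By (1), $x^*=-H^{-1}A^\top\Gamma(v^*,c^*)$. Parts 3 and 1 of Fact 3.3 give
$$\|x^*\|_H\le2R_0^2\,\|v^*\|_2/w_{\min}.$$
The right side is at most $2R_0^3/w_{\min}\le0.2\,w_{\min}$. Hence $\|Ax^*\|_2\le0.2$, and so $\|v^*\|_2\le e^{0.2}\sqrt n$. The right side is therefore also at most $2e^{0.2}\sqrt{n/10}\le\sqrt n$. ∎

## 6 Regression Algorithm

The algorithm of [GSY23] reads $r_0$ to set its number of iterations, and ours does too. Any upper bound on $r_0$ may be used instead, in the algorithm and in Part 1 of the theorem.

> **Algorithm 1.** Input: $A,b,w,\epsilon,\delta,x_0,r_0$.
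>
> 1. If $r_0\le\epsilon$, return $x_0$.
> 2. Draw $S$ as in Lemma 3.4, and set $N\gets((SWA)^\top SWA)^{-1}$.
> 3. Set $\mu\gets\min\{1,\ 2r_0\|WA\|_F\}$. Set $x\gets x_0$ if $\mu<1$, and $x\gets0$ otherwise.
> 4. Set $E\gets\mu\sqrt{2n\operatorname{tr}N}$. (This is an upper bound on the error.)
> 5. While $E>\epsilon$, take the *step* $x\gets x-Ng(x)$ and set $E\gets0.9E$.
> 6. Return $\tilde x\gets x$.

By (1), one step costs $O(\operatorname{nnz}(A)+d^2)$.

**Lemma 6.1** (One-step contraction)**.** *Suppose that*

- *$g(x^*)=0$ and $w_{\min}^2\ge10R_0^4$;*
- *$N$ satisfies (2);*
- *$\|x-x^*\|_H\le0.2\,w_{\min}$.*

*Then $\|x-Ng(x)-x^*\|_H\le0.9\,\|x-x^*\|_H$.*

*Proof.* Put $y=x-x^*$ and $p=H^{-1}A^\top(f(x)-f(x^*))$. Part 2 of Fact 3.3 gives $\|Ay\|_2\le0.2$, so Lemma 5.1 applies. Together with Parts 3 and 2 of Fact 3.3, it yields
$$\|p\|_H\le\frac{8R_0^4}{w_{\min}^2}\,\|y\|_H\le0.8\,\|y\|_H .$$
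By (1) and $g(x^*)=0$, we have $g(x)=H(y+p)$. By (2), $\|I-H^{1/2}NH^{1/2}\|\le0.05$. This says that $I-NH$ has operator norm at most $0.05$ with respect to $\|\cdot\|_H$. Hence
$$\|x-Ng(x)-x^*\|_H=\|(I-NH)y-NHp\|_H\le(0.05+1.05\cdot0.8)\,\|y\|_H\le0.9\,\|y\|_H .\qquad∎$$

## 7 Conclusion

Under the weight condition of [GSY23], rescaled regression reduces to a contraction in the norm of the regularizer. One sketch and one gradient estimate give an input-sparsity algorithm.

The proof also shows how strong that condition is. It forces $\|Ax^*\|_2\le0.2$. For $\cosh$ and $\sinh$ we have $g(0)=0$, so Lemmas 5.2 and 6.1 even force $x^*=0$. Weaker regularization will need different ideas.

## Appendix A. Main Result

**Theorem A.1.** *Let $L$ be as in Definition 1.1, and let $\epsilon,\delta\in(0,0.1)$ and $l>0$. Suppose that*

- *$g(x^*)=0$;*
- *$w_i^2\ge l/\sigma_{\min}(A)^2$ for all $i$;*
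- *$r_0=\|x_0-x^*\|_2>\epsilon$.*

*Let $\kappa$ be the condition number of $WA$, and put*
$$T:=\lceil\log(r_0/\epsilon)\rceil,\qquad K:=\max\Big\{1,\ \min\Big\{\kappa,\ \frac1{r_0\sqrt l}\Big\}\Big\}.$$

**Part 1.** *Suppose that $w_i^2\ge10R_0^4$ for all $i$. Then, with probability at least $1-\delta$, Algorithm 1 returns $\tilde x$ with $\|\tilde x-x^*\|_2\le\epsilon$ in at most $T$ iterations. The first iteration costs*
$$O\big((\operatorname{nnz}(A)+d^\omega)\operatorname{poly}(\log(n/\delta))+(\operatorname{nnz}(A)+d^2)\log K\big).$$
*Each later iteration consists of at most ten steps and costs $O(\operatorname{nnz}(A)+d^2)$. If $r_0\le l$, as the initial condition in (H) implies, then $K\le\epsilon^{-3/2}$ and the total number of steps is $O(\log(n/\epsilon))$.*

**Part 2.** *Suppose instead that (H) holds with $M\ge n^4e^{5R^2}$, and that $r_0\ge\tau:=(n^4e^{5R^2}/M)^{1/3}$. Then the conclusion of Part 1 holds with $K=1$.*

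**Proof of Part 1.** Condition on (2), which is the only random event we need.

The starting point is within $H$-distance $\min\{0.2\,w_{\min},\mu\sqrt n\}$ of $x^*$. If $\mu=1$, this is Lemma 5.2. If $\mu<1$, it follows from $\|x_0-x^*\|_H\le r_0\|WA\|_F=\mu/2$ and $w_{\min}\ge\sqrt{10}$.

Let $\sigma:=\sigma_{\min}(WA)$, so that $\sigma\ge w_{\min}\sigma_{\min}(A)\ge\sqrt l$. By Lemma 6.1 and induction, after $k$ steps
$$\|x-x^*\|_2\le\|x-x^*\|_H/\sigma\le0.9^k\mu\sqrt n/\sigma .$$
By (2), $0.95/\sigma^2\le\operatorname{tr}N\le1.05\,d/\sigma^2$. So the initial value $E_0$ of $E$ satisfies
$$\frac{\mu\sqrt n}{\sigma}\le E_0\le\frac{1.5\,n\mu}{\sigma}\le1.5\,n\min\Big\{\frac1{\sqrt l},\ 2\sqrt d\,\kappa r_0\Big\}\le3n^2Kr_0. \tag{3}$$

The lower bound shows that $\|x-x^*\|_2\le E$ throughout, so the output is correct. Since $0.9^{10}<1/e$, the upper bound shows that there are at most $10T+\lceil10\log(3n^2K)\rceil$ steps. Assign ten steps to each iteration, and charge the remaining steps and the computation of $N$ to the first.

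Finally, suppose $\epsilon<r_0\le l$. Then $1/(r_0\sqrt l)\le\epsilon^{-3/2}$, and (3) gives $E_0\le1.5\,n/\sqrt\epsilon$. These are the last two claims.

**Proof of Part 2.** We have $\|Ax^*\|_\infty\le R^2$, so $\|u^*\|_1,\|v^*\|_1\le ne^{R^2}$ and $R_0\le2nRe^{R^2}$. Since $16R^6\le e^{R^2}$ for $R\ge4$, and since $\tau\le1$,
$$10R^2R_0^4\le10n^4e^{5R^2}=10M\tau^3\le10Mr_0\le l .$$
Hence $w_i^2\ge l/R^2\ge10R_0^4$, and Part 1 applies. Moreover $r_0^2\,l\ge10Mr_0^3\ge10M\tau^3\ge1$, so $K=1$. ∎

## Appendix B. Why the Statement Needs Correction

Nothing in this appendix is used in the proof of Theorem A.1. Throughout, $\phi=\exp$, $R=5$, and $n$ is a fixed number. So $M$ is a fixed number too, and the examples work whatever its value.

### B.1 The Constant 100 Is Not Enough

**Proposition B.1.** *There are instances satisfying (H) of each of the following kinds.*

- **Part 1.** *There are two optimal solutions, each an admissible $x^*$ for the same input. No algorithm meets the guarantee for both.*
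- **Part 2.** *The optimal solution is unique, and the algorithm of [GSY23] never comes within $\epsilon$ of it.*

**Proof of Part 1.** Take $d=1$, $m=19854$ and $n=m+18$. The column $A$ has eight entries $1$, eight entries $-1$, one entry $2$, one entry $-2$, and $m$ zeros. Thus $\|A\|^2=24$. Let $b_i=1/32$ on the first sixteen coordinates and $b_i=0$ elsewhere. Let $l=1$, $x_0=0$ and $w_i^2=102-\eta$, where $0<\eta<1$.

Write $\alpha(x)=\langle u(x),\mathbf 1_n\rangle$. Since $\|u(x)\|_2^2=\alpha(2x)$, $\langle b,u(x)\rangle=\frac12\cosh x$ and $\|b\|_2^2=\frac1{64}$,
$$L(x)=\frac{\alpha(2x)}2-\frac{\alpha(x)\cosh x}{2}+\frac{\alpha(x)^2}{128}+\frac{102-\eta}2\,\|A\|^2x^2. \tag{4}$$
Substitute $\alpha(x)=m+16\cosh x+2\cosh2x$. Up to an additive constant, $L(x)$ equals
$$\frac m{32}(\cosh2x-8\cosh x)+5\cosh2x+\frac{65}{64}\cosh4x-\frac{\cosh x+\cosh3x}{4}+12(102-\eta)x^2 .$$
Expanding in powers of $x$ gives
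$$L(x)=L(0)-12\eta x^2+\sum_{j\ge2}\gamma_jx^{2j},\qquad (2j)!\,\gamma_j=\frac m{32}(4^j-8)+5\cdot4^j+\frac{65}{64}16^j-\frac{1+9^j}4>0 .$$

As a function of $x^2$, this is strictly convex and has negative slope at $0$. So $L$ has exactly two global minimizers $\pm\xi$, with $0<\xi^2\le6\eta/\gamma_2$ and $L''(\pm\xi)>0$.

Choose $\eta$ so small that $\xi<0.1$ and $M\xi<0.1$, and put $\epsilon=\xi/2$. Then (H) holds for both $x^*=\xi$ and $x^*=-\xi$, with the same $r_0$. No output is within $\epsilon$ of both, so one of the two success probabilities is at most $1/2$.

**Proof of Part 2.** Replace three zeros of $A$ by $2t,-t,-t$, for a small $t>0$. Formula (4) still holds, with $e^{2tx}+2e^{-tx}-3\ge0$ added to $\alpha(x)$. We still have $\alpha'(0)=0$, so $g(0)=0$.

For $x>0$, we have $\alpha(x)-\alpha(-x)=2\sinh2tx-4\sinh tx>0$ and $\alpha(-x)>32\cosh x$. The function $a\mapsto a^2/128-(a\cosh x)/2$ is increasing for $a>32\cosh x$. So (4) gives $L(x)>L(-x)$, and no global minimizer is positive.

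As $t\to0$, the loss and its derivatives converge uniformly on compact sets, and $L(x)\ge x^2$ throughout. Hence all global minimizers tend to $-\xi$, near which $L''>0$. For small $t$, the minimizer is therefore unique, satisfies (H), and is farther than $\epsilon$ from $0$. But an update of the form $x\gets x-\tilde H^{-1}g(x)$ never leaves $x_0=0$. ∎

### B.2 The Original Algorithm Also Pays $\log K$

The proof in [GSY23] takes from [LSZ23] the claim that each approximate Newton step shrinks the Euclidean error. A spectral approximation of the Hessian does not guarantee this.

**Proposition B.2.** *There are instances satisfying both (H) and (W), with $K$ arbitrarily large, on which the algorithm of [GSY23] has error greater than $r_0$ after each of its first $\Omega(\log K)$ iterations. This happens when its subsampling routine makes no error.*

*Proof.* For small $\eta>0$, take
$$A=\operatorname{diag}(1,\eta),\quad b=(\tfrac12,\tfrac12),\quad w_i^2=1000,\quad l=\eta^2,\quad x_0=(r_0,0),\quad r_0=0.1\,\eta^2/M .$$
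Since $L(0)=0$, the unique optimum is $x^*=0$. Here $R_0=\sqrt2$ and $K=1/\eta$. Both (H) and (W) hold, the latter even with $200$ in place of $10$.

Without subsampling error, the update of [GSY23] is $x\gets x-(A^\top DA)^{-1}g(x)$, where
$$D=\operatorname{diag}\big((u+c)\circ u-\langle b,c\rangle u\big)+W^2 .$$
In the variable $z=Ax$, it reads $z\gets z-D^{-1}(f+1000z)$, and this map does not depend on $\eta$.

Let $J=\frac12\mathbf 1_2\mathbf 1_2^\top$. Then $f=(I-J)z+O(\|z\|_2^2)$ and $D=1001\,I+O(\|z\|_2)$. So the update is
$$z\gets Jz/1001+O(\|z\|_2^2).$$
For small $r_0$ this gives $\|z_k\|_2\le2^{-k}r_0$. Hence $z_k=1001^{-k}Jz_0+O(r_0^2)$, uniformly in $k\ge1$. The second coordinate of $x_k=A^{-1}z_k$ is therefore
$$r_0\Big(\frac{K}{2\cdot1001^k}+O(\eta)\Big).$$
For small $\eta$, this exceeds $r_0$ whenever $1\le k\le\log_{1001}(K/4)$. ∎
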